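# On the Computational Limits of Learning Time Varying Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a time-varying Gaussian graphical model is usually estimated from a window of observations, at a nonparametric rate. We ask whether knowing how the graph evolves allows a better rate. With unlimited computation it does: if the evolution is known up to the labels of the nodes, the rate of the static problem is restored. We show that, under planted clique conjectures, this gain is out of reach in polynomial time. For every smooth, sparse and well-conditioned evolution on at most $\sqrt n$ of the $p$ nodes, an efficient algorithm cannot find even one node that has an edge unless some single pair of nodes is nearly detectable on its own. In particular, edges of strength between $n^{-1/2}$ and $n^{-2/5}$, up to logarithms, can be statistically recoverable and computationally hidden, although the graph is a matching at every instant. We also prove unconditional lower bounds for low degree estimators. A graph with edge strength $\kappa$ that is locally rewired $J$ times can be learned from order $(J+\log p)/\kappa^2$ observations, whereas estimators of degree up to $p^{1/25}$ need order $J\log p/\kappa^2$. Kernel smoothing attains the latter bound.

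## 1 Introduction

Many networks of scientific interest are never observed directly and have to be inferred from measurements taken at their nodes. In a Gaussian graphical model, the network is the pattern of non-zero entries of the precision matrix. When this matrix is fixed, well conditioned and of bounded degree, computation is not an obstacle. Convex programs find the edges of strength $\kappa$ among $p$ nodes from order $\kappa^{-2}\log p$ observations (Meinshausen and Bühlmann, 2006; Cai et al., 2011), and no method needs fewer (Wang et al., 2010).

To describe networks that change, Zhou et al. (2008) introduced the model of independent observations

$$\mathbf x^i\sim\mathcal N(\mathbf 0,\Sigma^{t_i}),\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

with $\Sigma^t$ smooth in $t$. The graph $G^t$ on $V=\{1,\dots,p\}$ is the off-diagonal support of $\Omega^t=(\Sigma^t)^{-1}$. Kolar and Xing (2011) proved that kernel-weighted versions of the graphical lasso and of neighborhood selection find the edges stronger than order $n^{-1/3}\sqrt{\log p}$ when the degree is bounded. Making full use of two derivatives improves this to $(\log p/n)^{2/5}$, which is the minimax rate when nothing else is known (see Lu, Kolar and Liu, 2018, and, for dependent data, Xu et al., 2020).

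The rate is slow because a kernel discards most of the sample. Efficient methods that use more of it rely on individual edges being long lived (Kolar and Xing, 2012; Wang and Kolar, 2014; Yang and Peng, 2018). An older proposal is to model the way in which one graph turns into the next, so that edges that have disappeared still carry evidence about the current ones (Talih and Hengartner, 2005; Guo et al., 2007). Such models are fitted by Markov chain Monte Carlo. To our knowledge, it has remained open whether an efficient procedure can profit from them in this way.

We show that the statistical profit is large and, under planted clique conjectures, that an efficient procedure cannot collect it. Call $\sum_i(\sigma^{t_i}_{ab})^2$ the *energy* of the pair $(a,b)$. If the evolution is known up to labels, maximum likelihood succeeds once the energy *per node* is much larger than $\log p$. Our main theorem says that polynomial time algorithms are governed by the largest energy of a *single pair*, whatever the evolution is. In a static graph of bounded degree these two quantities are comparable. In a graph that is rewired $J$ times they can differ by a factor of $J$.

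Our second contribution needs no conjecture. We bound all estimators of a given degree in terms of the energy of small sets of nodes. We then construct a graph that evolves by a local rule and in which no small set accumulates energy. For this graph, estimators of degree $p^{1/25}$ fail within a constant factor of the sample size at which kernel smoothing succeeds.

Reductions from planted clique are known for sparse principal components, submatrix detection and sparse canonical correlations (Berthet and Rigollet, 2013; Ma and Wu, 2015; Gao et al., 2017). Lower bounds in restricted models of computation are known for testing dense structures in static graphical models (H. Lu et al., 2018), for graph combinatorial testing (Choi et al., 2026) and for drifting halfspaces (Ma et al., 2026). We know of no earlier computational lower bound for model (1). The new point is that time can spread a clique over a sequence of graphs, each of which is sparse and well conditioned.

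### 1.1 Notation

We write $[k]=\{1,\dots,k\}$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. For a path of matrices, $\|A\|_n^2=n^{-1}\sum_i\|A^{t_i}\|_F^2$. The data matrix is $\mathbf X\in\mathbb R^{n\times p}$, and $\mathbf X_U$ consists of its columns in $U$. The positive constants $c,C$ may change from line to line and depend only on parameters that are held fixed. We write $a\ll b$ for $a/b\to0$. As is customary, algorithms may use exact real arithmetic and Gaussian random numbers.

## 2 Polynomial time estimation

We work under versions of the conditions of Kolar and Xing (2011), with $d$ and $\Lambda$ fixed.

**Assumption C:** For all $t$, the matrix $\Sigma^t$ has unit diagonal and eigenvalues in $[1/\Lambda,\Lambda]$, and $G^t$ has maximum degree at most $d$.

**Assumption S:** The entries of $\Sigma^t$ are twice continuously differentiable, with $|\dot\sigma^t_{ab}|\le\sqrt M$ and $|\ddot\sigma^t_{ab}|\le M$, where $M\ge1$.

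To express complete knowledge of the dynamics, we call a covariance path on $k$ nodes a *template*. A *placement* is an injection $[k]\to V$. It defines a model (1) in which the image of $[k]$ follows the template and all other nodes are independent standard normal. The estimator is given the template but not the placement. For a template, define

$$\gamma_{uv}=\sum_i(\sigma_{uv}^{t_i})^2,\qquad \mathcal E(A)=\sum_{u,v\in A,\ u\ne v}\gamma_{uv},\qquad e(\ell)=\max_{1\le|A|\le\ell}\frac{\mathcal E(A)}{|A|}.$$

The sum is over ordered pairs, so $e(2)$ is the largest energy of a pair.

A node is *active* if it has an edge in some $G^{t_i}$. We prove hardness for the modest task of naming one active node. A graph estimator accomplishes this task, with probability bounded away from zero, whenever a non-vanishing expected fraction of its reported edges is correct: pick a reported edge at random and output an endpoint.

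In the problem $\mathrm{PC}(K,m,q)$ one observes a graph on $K$ parts of $m$ vertices each. Under the null it is an Erdős–Rényi graph of density $q$. Under the alternative, one uniformly chosen vertex from each part is in addition joined into a clique.

**Assumption P:** Let $m\to\infty$ and $K\le m^{1-\delta}$ for a fixed $\delta>0$. For $q=1/2$, the sum of the two error probabilities of any polynomial time test stays bounded away from zero.

**Assumption $\tilde{\mathbf P}$:** The same holds whenever $q\le1/2$ and $\log(1/q)\ll\log m$.

Assumption **P** is the $k$-partite planted clique conjecture of Brennan and Bresler (2020). Assumption $\tilde{\mathbf P}$ is stronger, and we use it only to determine logarithmic factors. Templates are taken to be computable from $n$ in polynomial time. For other templates, the assumptions should be read for non-uniform algorithms.

**Theorem 1.** *Fix $d,\Lambda,M$. There is a constant $c>0$ with the following property. Let $n^{6/5}\le p\le n^{O(1)}$ and $1/n\le q\le 1/2$. Take any sequence of templates on $k\le\sqrt n$ nodes that satisfy **C**, **S** and*

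$$e(2)\le c\,\frac{\log^2(1/q)}{\log n}.$$

*Suppose that a polynomial time algorithm names an active node with probability at least $\eta>0$ under a uniformly random placement, for infinitely many $n$. Then $\mathrm{PC}(k\lceil\log n\rceil,\lceil n^{2/3}\rceil,q)$ has a polynomial time test whose errors tend to zero along these $n$.*

*Hence the success probability of every polynomial time algorithm tends to zero under **P** if $e(2)\le c'/\log n$, for a constant $c'>0$, and under $\tilde{\mathbf P}$ if $e(2)\ll\log p$.*

We compare this with three upper bounds. One of them replaces knowledge of the template by a qualitative condition, with $r$ fixed.

**Assumption L:** The interval $[0,1]$ is divided into $J$ equal epochs. The union $H_j$ of the graphs $G^t$ over epoch $j$ has at most $s$ edges and maximum degree at most $d$. Every edge of $H_{j+1}$ joins two nodes at distance at most $r$ in $H_j$.

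**Proposition 2.** *Let **C** hold and let $p$ be large. The constants below do not depend on $M$.*

*(a) If the template is known, there is an estimator with $\mathbb E\|\hat\Omega-\Omega\|_n^2\le Ck\log p/n$.*

*(b) If only **C**, **S** and **L** are known to hold, with $M\le n^2$, there is an estimator with*

$$\mathbb E\|\hat\Omega-\Omega\|_n^2\le Cs\Big(M^{2/5}n^{-4/5}+\frac{J+\log p}{n}\Big).$$

*(c) If the template is known and $e(\ell)\ge C\log p$, an active node can be named with probability at least $1/2$ in time $p^{\ell}(np)^{O(1)}$.*

The proof uses standard tools and is in the supplementary material. Part (c) with $\ell=2$ is a converse to Theorem 1. Under $\tilde{\mathbf P}$, the polynomial time threshold is therefore $e(2)\asymp\log p$ for every template covered by the theorem.

Call an edge *strong* if $|\omega_{ab}^t|\ge\kappa$. If we threshold $\hat\Omega$ at $\kappa/2$, the number of false edges and missed strong edges, averaged over the $t_i$, is at most $4\|\hat\Omega-\Omega\|_n^2/\kappa^2$. We say that the graph is *recovered* if the expectation of this number is a vanishing fraction of the average number of strong edges.

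Our examples are built from matchings. Fix a $C^2$ function $\phi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and equals one on $[1/3,2/3]$. To *play* $J$ matchings at strength $\kappa\le1/2$, give each pair of the $j$th matching the covariance $\kappa\phi(Jt-j+1)$ during the $j$th of $J$ equal phases. All variances are one and all other covariances are zero. Then **C** holds with $\Lambda=2$, and **S** holds with $M=C\max(1,\kappa J^2)$. The edges are strong during the middle third of each phase. Since $\Sigma^t$ is block diagonal with blocks of size at most two, both irrepresentability conditions of Kolar and Xing (2011) hold as well.

The *rotation template* has nodes $u_x,v_x$ for $x\in\mathbb Z_J$, and its $j$th matching $\mathcal M_j$ joins $u_x$ to $v_{x+j}$. Viewed as involutions, the matchings obey the local rule

$$\mathcal M_{j+1}=\mathcal M_j\mathcal M_{j-1}\mathcal M_j .$$

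For even $J$, grouping the phases in pairs shows that **L** holds with $J/2$ epochs, $d=2$, $r=5$ and $s=2J$.

**Corollary 3.** *Let $n^{6/5}\le p\le n^{O(1)}$ and $\sqrt{\log p/n}\ll\kappa\ll1$. Consider the rotation template with $J=2\lceil\kappa^{-1/2}\rceil$, for which $M$ is a constant.*

*(i) The graph can be recovered. If $\kappa\gg n^{-2/5}$, it can be recovered knowing only **C**, **S** and **L**.*

*(ii) Under **P**, if $\kappa\le c(n\log n)^{-2/5}$, no polynomial time algorithm names an active node with probability bounded away from zero. Under $\tilde{\mathbf P}$, this holds whenever $\kappa\ll(\log p/n)^{2/5}$.*

*(iii) Assume only the ordinary planted clique conjecture, in which $q=1/2$ and the clique is a uniformly random set of $N^{1/2-\Omega(1)}$ out of $N$ vertices. For $n^{-0.49}\le\kappa\le c(n\log n)^{-2/5}$, there is a family of models satisfying **C** and **S**, with fixed constants, on which the graph can be recovered. No polynomial time algorithm names an active node with probability bounded away from zero throughout this family.*

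For comparison, we recall the guarantee for kernel smoothing. A symmetric window of half-width $h$ around an interior time, with $nh\ge\log p$, gives

$$\|\hat\Sigma-\Sigma\|_\infty\le C\big(Mh^2+\sqrt{\log p/(nh)}\big)$$

with high probability. Under **C**, the linear program of Cai et al. (2011) converts this into the same bound for $\|\hat\Omega-\Omega\|_\infty$. Optimizing $h$, the strong edges are found in polynomial time once

$$\kappa\ge CM^{1/5}(\log p/n)^{2/5}. \tag{2}$$

Corollary 3 says that efficient algorithms cannot improve the exponent $2/5$ even when the dynamics are known exactly and the exponent $1/2$ is statistically attainable.

### 2.1 Proof of Theorem 1

We first show that the template is close to a sparse linear perturbation of the identity. We then generate such perturbations from a graph, and finally turn active nodes into a test. Throughout, $n$ is large and

$$\varepsilon=n^{-2/5}\log n,\qquad m=\lceil n^{2/3}\rceil,\qquad \mu=\frac{\log(1/q)}{16\sqrt{\log n}}.$$

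Since $k\le\sqrt n$ and $\mu^2$ is at least of order $1/\log n$,

$$nk\varepsilon^4\to0,\qquad n\varepsilon^4\ll\mu^2,\qquad m\varepsilon^2\ll\mu^2. \tag{3}$$

For two covariance paths whose eigenvalues lie in a fixed compact subset of $(0,\infty)$, the Kullback–Leibler divergence between the laws of $\mathbf X$ is at most $Cn\|\Sigma-\tilde\Sigma\|_n^2$. By Pinsker's inequality and (3),

$$\|\Sigma-\tilde\Sigma\|_n^2\le Ck\varepsilon^4\quad\text{implies total variation distance }o(1). \tag{4}$$

**Lemma 4.** *Let a template satisfy **C**, **S** and $e(2)\le\log n$. Let $W^i$ be the off-diagonal part of $-\Omega^{t_i}$. Then $\|W^i\|_\infty\le\varepsilon$ and $\|\Sigma^{t_i}-I-W^i\|\le C\varepsilon^2$.*

*Proof.* Fix $u\ne v$, write $f_i=\sigma_{uv}^{t_i}$ and let $l=\lfloor n^{4/5}\rfloor$. For each $i$, choose the sign so that $i\pm2l\in[n]$. For $1\le j\le l$, Assumption **S** gives

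$$|f_i-2f_{i\pm j}+f_{i\pm2j}|\le M(l/n)^2.$$

Averaging over $j$ and using the Cauchy–Schwarz inequality,

$$|f_i|\le M(l/n)^2+3\sqrt{e(2)/l}\le Cn^{-2/5}\sqrt{\log n}.$$

At time $t_i$, put $E=\Omega-I=-\Omega(\Sigma-I)$. The rows of $\Omega$ have $\ell_1$ norm at most $\Lambda\sqrt{d+1}$, and $E$ has at most $d+1$ non-zero entries per row. Hence $\|E\|\le Cn^{-2/5}\sqrt{\log n}\le\varepsilon$.

Finally, $\Sigma=I-E+E\Sigma E$. The last term has norm at most $\Lambda\varepsilon^2$. Since $\Sigma$ has unit diagonal, the diagonal of $E$ obeys the same bound. $\square$

Consider a graph on $k$ parts of size $m$. For a vertex set $T$, let $T_u$ be its intersection with part $u$. Given a symmetric $k\times k$ matrix $W$ with zero diagonal, let $W_T$ be the $km\times km$ matrix whose entries equal $w_{uv}$ on $T_u\times T_v$ and vanish elsewhere.

**Proposition 5.** *Fix $d$ and $b$. There is $c_0>0$ such that the following holds. Let $W^1,\dots,W^n$ be symmetric $k\times k$ matrices with zero diagonal, at most $d$ non-zero entries per row, $\|W^i\|_\infty\le\varepsilon$ and $\max_{u,v}\sum_i(w^i_{uv})^2\le c_0\mu^2$. There is a randomized polynomial time map from graphs to $n\times km$ matrices with the following property.*

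*Let $T$ be any set with $\max_u|T_u|\le b$, and let the input be an Erdős–Rényi graph of density $q$ with a clique added on $T$. Then the output is within total variation $o(1)$, uniformly in $T$, of a matrix with independent rows $\mathcal N(\mathbf 0,I+W^i_T)$.*

*Proof.* **Step 1: from edges to Gaussians.** We use a rejection kernel, as in Ma and Wu (2015) and Brennan et al. (2018). Let $\nu_1$ be $\mathcal N(\mu,1)$ conditioned on $\{z:e^{\mu z-\mu^2/2}\le q^{-1/2}\}$. Since $\mu^2/2\le\frac14\log(1/q)$, the excluded mass is at most

$$\mathbb P[\mathcal N(0,1)>4\sqrt{\log n}]\le n^{-8}.$$

The density of $\nu_1$ with respect to $\mathcal N(0,1)$ is thus at most $1/q$. So $\nu_0=(\mathcal N(0,1)-q\nu_1)/(1-q)$ is a probability measure. Both measures can be sampled by rejection, with exponentially small failure probability after $n^2$ trials.

Replace every edge by a draw from $\nu_1$ and every non-edge by a draw from $\nu_0$. A pair that is not contained in $T$ becomes exactly standard normal. At a cost of $(bk)^2n^{-8}$ in total variation, the blocks between parts $u<v$ are therefore

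$$Z_{uv}=\mu\,\mathbf 1_{T_u}\mathbf 1_{T_v}'+G_{uv},$$

where the $G_{uv}$ are independent $m\times m$ standard Gaussian matrices.

**Step 2: from blocks to time series.** Let $\Phi_{uv}=\operatorname{diag}(w_{uv}^1,\dots,w_{uv}^n)$. We generate $X_1,\dots,X_k\in\mathbb R^{n\times m}$ in order. At step $v$, put

$$B_{uv}=\mu^{-1}\Phi_{uv}X_u,\qquad\Gamma_v=\sum_{u<v}B_{uv}B_{uv}'.$$

Abort if $\|\Gamma_v\|>1$. Otherwise draw a new standard Gaussian matrix $G_v$ and set

$$X_v=\sum_{u<v}B_{uv}Z_{uv}+(I-\Gamma_v)^{1/2}G_v .$$

The blocks $Z_{uv}$, $u<v$, have not been used before step $v$. Given the past, the columns of $X_v$ are thus independent Gaussian vectors with covariance $\Gamma_v+(I-\Gamma_v)=I$. That is,

$$X_v=y_v\mathbf 1_{T_v}'+E_v,\qquad y_v=\sum_{u<v}\Phi_{uv}X_u\mathbf 1_{T_u}, \tag{5}$$

where $E_v$ is standard Gaussian and independent of the past. Call the recursion (5), run without aborting, the *ideal process*. The total variation distance between our output and the ideal process is at most the probability, under the ideal process, that some $\|\Gamma_v\|$ exceeds one.

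**Step 3: the law of the ideal process.** Let $N_i$ be the strictly lower triangular part of $W_T^i$, so that $\|N_i\|\le db\varepsilon$. The ideal process has independent rows with covariances $(I-N_i)^{-1}(I-N_i')^{-1}$. This matrix differs from $I+W_T^i$ only on $T\times T$, and by at most $C\varepsilon^2$ in operator norm. So (4) applies.

**Step 4: aborting is unlikely.** In the ideal process, $y_u$ has independent centered Gaussian entries of variance at most $C\varepsilon^2\le1$. Chevet's inequality (Vershynin, 2018) gives

$$\mathbb E\|\Phi_{uv}E_u\|\le C(\|\Phi_{uv}\|_F+\|\Phi_{uv}\|\sqrt m),$$

and also $\mathbb E\|\Phi_{uv}y_u\|\le\|\Phi_{uv}\|_F$. Both norms are $\varepsilon$-Lipschitz functions of standard Gaussian variables. By Gaussian concentration and a union bound, with probability $1-o(1)$,

$$\max_{u<v}\|\Phi_{uv}X_u\|^2\le C\big(c_0\mu^2+\varepsilon^2(m+\log n)\big).$$

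For fixed $v$, each time index belongs to the support of at most $d$ of the matrices $\Phi_{uv}$. Therefore

$$z'\Gamma_vz=\sum_{u<v}\|B_{uv}'z\|^2\le d\max_{u<v}\|B_{uv}\|^2\,\|z\|^2 .$$

By (3), $\|\Gamma_v\|\le Cc_0+o(1)$ for all $v$, which is less than one for small $c_0$. $\square$

We can now complete the proof. Take $W^i$ from Lemma 4. If $c$ is small, then

$$\sum_i(w_{uv}^i)^2\le2e(2)+Cn\varepsilon^4\le c_0\mu^2,$$

so Proposition 5 applies with $b=1$. Let $R=\lceil\log n\rceil$ and divide the $kR$ parts of the input graph into $R$ groups of $k$ parts. For each group $g$:

1. Apply the map to the subgraph induced on the group.
2. Append $p-km$ standard Gaussian columns and permute all columns at random.
3. Run the algorithm, and let $a_g$ be the vertex that corresponds to its answer. If there is none, let $a_g$ be an arbitrary vertex of the group.

Let $Y$ be the number of edges of the input graph among $a_1,\dots,a_R$. Reject the null if $Y>q\binom R2+R^{3/2}$.

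Edges between different groups play no role in the choice of the $a_g$. Under the null, $Y$ is therefore binomial with parameters $\binom R2$ and $q$, and the rejection probability is at most $1/R$.

Under the alternative, Proposition 5, Lemma 4 and (4) show that each data set is within total variation $o(1)$ of a uniformly placed template. The template nodes correspond to clique vertices. Thus the $a_g$ belong to the clique independently, each with probability at least $\eta-o(1)$. With probability tending to one, at least $\eta R/2$ of them do. Given the clique and such a choice of the $a_g$, the mean of $Y$ exceeds $q\binom R2$ by at least a constant times $\eta^2R^2$, and its variance is at most $R^2$. The test therefore rejects with probability tending to one.

For the final assertions, note that $kR\le m^{0.8}$. Under **P**, take $q=1/2$. Under $\tilde{\mathbf P}$, take $\log(1/q)=\max\{\log2,\sqrt{e(2)\log n/c}\}\ll\log n$. $\square$

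## 3 Low degree estimation

Theorem 1 is conditional, and it concerns weak edges and polynomially many nodes. We now remove these restrictions for a large class of estimators.

A statistic has *degree at most $D$* if it is a sum of functions, each depending on at most $D$ columns of $\mathbf X$ and square integrable under the standard Gaussian law. This is the coordinate degree of Hopkins (2018) and Kunisky (2024), with the whole time series of a node as one coordinate. The class contains all polynomials of degree $D$ in the data. Its failure is commonly taken as evidence, although not proof, that running time roughly exponential in $D$ is needed.

In this section, put $m=\lfloor p/k\rfloor$ and fix disjoint sets $V_1,\dots,V_k\subset V$ of size $m$. Each template node $u$ is placed uniformly and independently in $V_u$. Let $T$ be the image of the placement. Expectations are over both the placement and the data.

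**Theorem 6.** *Let $p$ be large and $k,D\le p^{1/5}$. Suppose that a template has unit variances, that $\|\Sigma^t-I\|\le1/2$ for all $t$, and that*

$$e(D+2)\le\tfrac14\log p .$$

*Let $Y$ be an off-diagonal entry $\omega^t_{ab}$ or an indicator $\mathbb 1\{a\in T\}$. Then every statistic $f$ of degree at most $D$ satisfies*

$$\mathbb E(f-Y)^2\ge(1-p^{-1/2})\,\mathbb EY^2 .$$

Such estimators are thus no better than reporting the empty graph. Up to a constant, the condition is the negation of the one in Proposition 2(c), so the function $e(\ell)$ controls both bounds.

For the rotation template with $n\ge6J$, we have $e(\ell)\asymp\ell n\kappa^2/J$ for $2\le\ell\le2J$. Here samples can be traded gradually for time, and a search over $\ell$ nodes saves a factor of order $\ell$. One might expect local rewiring always to allow such a trade, because each new edge closes a short cycle. The next theorem shows that it need not.

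**Theorem 7.** *Let $p$ be large, $\kappa\le1/9$, $\kappa^{-1/2}\le J\le p^{1/25}$ and $n\ge18J$. There is a template on at most $p^{1/5}$ nodes, obtained by playing $3J$ perfect matchings at strength $\kappa$, that satisfies **L** with $J$ epochs and $d=r=3$, and for which*

$$e(\ell)\le192\,n\kappa^2/J\qquad\text{for all }\ell\le2p^{1/25}.$$

*In particular, if $n\le J\log p/(768\kappa^2)$, the conclusion of Theorem 6 holds with $D=\lfloor p^{1/25}\rfloor$.*

This template satisfies **S** with $M=C\kappa J^2$. Proposition 2 shows that its graph can be recovered from $n\gg\kappa^{-2}\log p$ observations if the template is known, and from

$$n\gg\kappa^{-2}(J+\log p)$$

observations if only **C**, **S** and **L** are known. By (2), kernel smoothing succeeds when

$$n\ge C\kappa^{-2}J\log p .$$

Theorem 7 shows that degree $p^{1/25}$ does not improve on the last bound by more than a constant. Up to that constant, a low degree estimator can do no better than to learn the graph afresh after every rewiring. The theorem allows $\kappa$ to be constant, and the case of constant $M$ is $J\asymp\kappa^{-1/2}$.

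### 3.1 Proof of Theorem 6

Let $Q$ be the standard Gaussian law of $\mathbf X$, with $L^2$ norm $\|\cdot\|_Q$. Put $\theta=p^{1/4}$. Since $m\ge p^{4/5}/2$, we have $Dk\theta/m\le2p^{-3/20}$.

Call $B\subset V_1\cup\dots\cup V_k$ *admissible* if it meets each $V_u$ at most once. Then $\mathbb P[B\subset T]=m^{-|B|}$, and no other set can be contained in $T$. There are at most $(km)^j$ admissible sets of size $j$.

Given any placement with $B\subset T$, the law of $\mathbf X_B$ is the marginal of the template on the set $A$ of parts that $B$ meets. Let $L_B$ be its density with respect to $Q$. For $|B|\le D+2$, a Gaussian integral gives

$$\|L_B\|_Q^2=\prod_i\det\big(I-(\Sigma_{AA}^{t_i}-I)^2\big)^{-1/2}\le\exp\mathcal E(A)\le\theta^{|B|}. \tag{6}$$

Here we used $-\frac12\log(1-x^2)\le x^2$ for $|x|\le1/2$.

Write $f=\sum_{|U|\le D}f_U$ for the Hoeffding decomposition under $Q$. The component $f_U$ depends only on $\mathbf X_U$ and integrates to zero over each column in $U$. Different components are orthogonal.

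The main step compares the second moments of $f$ under the model and under $Q$. The use of Jensen's inequality to obtain a triangular operator follows Schramm and Wein (2022).

**Lemma 8.** $\mathbb Ef^2\ge\frac14\|f\|_Q^2$.

*Proof.* Generate $\mathbf X$ by drawing $\mathbf Z\sim Q$ and overwriting the columns in $T$ with an independent sample from the template. Let $\Pi f=\mathbb E[f(\mathbf X)\mid\mathbf Z]$. Jensen's inequality gives $\mathbb Ef^2\ge\|\Pi f\|_Q^2$.

For admissible $B$ disjoint from $W$, let $g_{W,B}$ be the $Q$-integral of $f_{W\cup B}L_B$ over the columns in $B$. This function integrates to zero over each column in $W$. By (6),

$$\|g_{W,B}\|_Q\le\theta^{|B|/2}\|f_{W\cup B}\|_Q .$$

We have $\Pi f=\sum_{j=0}^D\Pi_jf$, where the Hoeffding components of $\Pi_jf$ are

$$(\Pi_jf)_W=\sum_{|B|=j}\mathbb P[T\cap(W\cup B)=B]\;g_{W,B}.$$

The operator $\Pi_0$ multiplies $f_W$ by $\mathbb P[T\cap W=\emptyset]\ge1-D/m$. For $j\ge1$, each probability is at most $m^{-j}$, so the Cauchy–Schwarz inequality gives

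$$\|(\Pi_jf)_W\|_Q^2\le(k\theta/m)^j\sum_{|B|=j}\|f_{W\cup B}\|_Q^2 .$$

When we sum over $W$, each set $U=W\cup B$ appears at most $D^j$ times. Hence

$$\|\Pi f\|_Q\ge\Big(1-\frac Dm-\sum_{j\ge1}\Big(\frac{Dk\theta}m\Big)^{j/2}\Big)\|f\|_Q\ge\tfrac12\|f\|_Q.\qquad\square$$

**Lemma 9.** *If $F$ is admissible and $|F|\le2$, then $|\mathbb E[f\mid F\subset T]|\le2\theta^{|F|/2}\|f\|_Q$.*

*Proof.* For $B$ disjoint from $F$, let $f^B$ be the sum of the $f_U$ with $U\setminus F=B$. These functions are orthogonal and sum to $f$. Fix a placement with $F\subset T$. If $B\not\subset T$, then $f^B$ has mean zero, since some column in $B$ is standard Gaussian and independent of all the others. If $B\subset T$, its mean is $\langle f^B,L_{B\cup F}\rangle_Q$. Therefore

$$|\mathbb E[f\mid F\subset T]|\le\sum_{B\text{ admissible}}m^{-|B|}\theta^{(|B|+|F|)/2}\|f^B\|_Q\le\theta^{|F|/2}\Big(\sum_{j\ge0}(k\theta/m)^j\Big)^{1/2}\|f\|_Q .$$

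The last sum is at most $4$. $\square$

The target $Y$ is either identically zero or a constant multiple of $\mathbb 1\{F\subset T\}$ for an admissible $F$ of size one or two. By rescaling, take it to be this indicator. Lemmas 8 and 9 give

$$(\mathbb EfY)^2\le16(\theta/m)^{|F|}\,\mathbb EY^2\,\mathbb Ef^2\le p^{-1/2}\,\mathbb EY^2\,\mathbb Ef^2 .$$

The theorem follows from $\mathbb E(f-Y)^2\ge\mathbb EY^2-(\mathbb EfY)^2/\mathbb Ef^2$. The cases $\mathbb Ef^2\in\{0,\infty\}$ are trivial. $\square$

### 3.2 Proof of Theorem 7

A sequence of independent random matchings has no dense small set, but it is not local. To make it local, we store all the matchings at once in different layers of the graph and pass them from layer to layer, as in a shift register.

Let $g=\lfloor p^{1/7}\rfloor$. Given permutations $\pi_z$ of $[g]$, $z\in\mathbb Z_J$, let $\mathcal B$ be the bipartite multigraph on two copies of $[g]$ with one edge from $\alpha$ to $\pi_z(\alpha)$ for each pair $(\alpha,z)$.

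**Lemma 10.** *The permutations can be chosen so that every set of $\ell\le2p^{1/25}$ vertices of $\mathcal B$ spans at most $3\ell$ edges.*

*Proof.* Choose them independently and uniformly. There are at most $(2g)^\ell$ vertex sets of size $\ell$. For each, there are at most $\binom{\ell J}{3\ell}\le J^{3\ell}$ choices of $3\ell$ pairs $(\alpha,z)$ with $\alpha$ in the set. All their images lie in the set with probability at most $(\ell/g)^{3\ell}$. The failure probability is thus at most

$$\sum_{1\le\ell\le2p^{1/25}}(2J^3\ell^3/g^2)^\ell,$$

which tends to zero because $6/25<2/7$. $\square$

The template has nodes $u(\alpha,x)$ and $v(\alpha,x)$ for $\alpha\in[g]$ and $x\in\mathbb Z_J$. We call $x$ the *layer*. There are $2gJ\le p^{1/5}$ nodes. In epoch $j=0,\dots,J-1$ we play the three perfect matchings

$$\mathcal M_j^{\xi\zeta}=\Big\{\big\{u(\alpha,\ z+\xi-\lceil j/2\rceil),\ \ v(\pi_z(\alpha),\ z+\zeta-\lfloor j/2\rfloor)\big\}:\ \alpha\in[g],\ z\in\mathbb Z_J\Big\},$$

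where $(\xi,\zeta)\in\{(0,0),(1,0),(0,1)\}$. Their union is $H_j$.

**The rewiring is local.** The nodes $u(\alpha,x)$ and $u(\alpha,x+1)$ have a common neighbor in $H_j$, through $\mathcal M_j^{00}$ and $\mathcal M_j^{10}$. The nodes $v(\beta,y)$ and $v(\beta,y+1)$ have one through $\mathcal M_j^{00}$ and $\mathcal M_j^{01}$. To pass from $H_j$ to $H_{j+1}$, one lowers by one the layer of the $u$-end of every edge if $j$ is even, and of the $v$-end if $j$ is odd. Each new edge therefore joins nodes at distance at most three in $H_j$.

**Small sets have little energy.** Let $|A|\le2p^{1/25}$, and put

$$A_x=\{\alpha:u(\alpha,x)\in A\},\qquad A'_y=\{\beta:v(\beta,y)\in A\}.$$

We count the tuples $(j,\xi,\zeta,\alpha,z)$ whose edge lies inside $A$. If the $u$-end of such an edge is in layer $x$, its $v$-end is in one of the layers $x-1,\dots,x+2$. So $(\alpha,z)$ is an edge of $\mathcal B$ between $A_x$ and $A'_{x-1}\cup\dots\cup A'_{x+2}$. These two sets have at most $|A|$ vertices in total.

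Given $(x,\alpha,z)$, there are three choices of $(\xi,\zeta)$, and each leaves at most two values of $j$. By Lemma 10, the number of tuples is at most

$$6\cdot3\sum_x\big(|A_x|+|A'_{x-1}|+\dots+|A'_{x+2}|\big)\le72|A|.$$

Each tuple contributes at most $2\kappa^2(n/(3J)+1)\le\frac83\kappa^2n/J$ to $\mathcal E(A)$. This proves the bound on $e(\ell)$. The last assertion follows from Theorem 6. $\square$

## 4 Discussion

We have shown that time variation creates a computational barrier in models that have none when they are static. The barrier does not come from ill conditioning, high degree or a failure of irrepresentability. It arises because the evidence about a node is divided among many short lived edges, and combining them requires a search over many nodes at once. This gives the kernel methods analyzed by Kolar and Xing (2011) a justification beyond minimax theory: with a suitable bandwidth, their rate cannot in general be improved efficiently by modeling the dynamics.

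The results have limits. Theorem 1 rests on planted clique conjectures, and at density $1/2$ it leaves a factor of $\log^2n$ in the energy. Theorems 6 and 7 are unconditional and match the upper bounds up to constants, but they concern a restricted class of estimators. In all our hard instances most nodes are isolated. It would be valuable to decide whether the barrier persists when every node has edges and the rewiring is random, as in a stochastic model of triadic closure.

## Supplementary material

### Proof of Proposition 2

The following is the resolvability bound of Barron and Cover (1991), in the form given by Li (1999), specialized to model (1).

**Lemma 11.** *Let $\mathcal F$ be a finite set of precision paths. Suppose that these paths and the true path have eigenvalues in $[1/(2\Lambda),2\Lambda]$. The maximum likelihood estimator over $\mathcal F$ satisfies*

$$\mathbb E\|\hat\Omega-\Omega\|_n^2\le C\Big(\min_{\Theta\in\mathcal F}\|\Theta-\Omega\|_n^2+\frac{\log|\mathcal F|}n\Big).$$

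*Proof.* Let $f_\Theta$ be the density of $\mathbf X$ under $\Theta$. Let $\lambda$ range over the eigenvalues of the matrices $\Sigma^{t_i}\Theta^{t_i}$, $i\in[n]$. Then

$$\beta(\Theta):=-\log\int\sqrt{f_\Theta f_\Omega}=\frac12\sum_\lambda\log\frac{1+\lambda}{2\sqrt\lambda},\qquad \mathrm{KL}(f_\Omega\|f_\Theta)=\frac12\sum_\lambda(\lambda-1-\log\lambda).$$

Both quantities are comparable to $\sum_\lambda(\lambda-1)^2$, and hence to $n\|\Theta-\Omega\|_n^2$. Since

$$\mathbb E\sum_{\Theta\in\mathcal F}e^{\beta(\Theta)}\sqrt{f_\Theta/f_\Omega}=|\mathcal F|,$$

Jensen's inequality gives $\mathbb E\beta(\hat\Omega)\le\log|\mathcal F|+\frac12\mathbb E\log(f_\Omega/f_{\hat\Omega})$. The last expectation is at most $\mathrm{KL}(f_\Omega\|f_\Theta)$ for every $\Theta\in\mathcal F$. $\square$

**Part (a).** Apply Lemma 11 to the at most $p^k$ placements.

**Part (b).** The entries of $\dot\Omega=-\Omega\dot\Sigma\Omega$ are at most $C\sqrt M$ in absolute value. Inside an epoch, $\dot\Omega$ has at most $d+1$ non-zero entries per row, so $\|\dot\Omega\|\le C\sqrt M$. It follows that $\ddot\Omega=2\dot\Omega\Sigma\dot\Omega-\Omega\ddot\Sigma\Omega$ satisfies $\|\ddot\Omega\|_\infty\le CM$.

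Let $J'$ be the least multiple of $J$ that is at least $C_0(M^2n)^{1/5}$, and let $h=1/J'$. Round the entries of $\Omega^{lh}-I$, $0\le l\le J'$, to the nearest multiple of $Mh^2$, and interpolate linearly. Every entry is approximated within $CMh^2$.

An isolated node has $\omega_{aa}=1$. So in each epoch at most $4s$ entries of $\Omega-I$ are non-zero, with at most $d+1$ in a row. The squared approximation error is thus at most $CsM^2h^4$. Since $M\le n^2$, we have $Mh^2\le C_0^{-2}$, and for large $C_0$ the approximation meets the eigenvalue condition of Lemma 11.

It remains to count the approximations. There are at most $p^{2s}$ choices of $H_1$. By **L**, there are at most $e^{Cs}$ choices of $H_{j+1}$ given $H_j$. The rounded values at the first two grid points take at most $(CJ'^2)^{8s}$ forms. At each later grid point, at most $4s$ known entries can be non-zero. Each has only $O(1)$ possible values given its previous two, because second differences are $O(Mh^2)$. Hence $\log|\mathcal F|\le Cs(\log p+J')$, and Lemma 11 gives the claim.

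**Part (c).** Let $A$ attain the maximum in $e(\ell)$ and write $\mathcal E=\mathcal E(A)$. No set of at most $|A|$ nodes has larger energy. Over all injections $\iota:A\to V$, maximize

$$Z(\iota)=\sum_i\ \sum_{u,v\in A,\ u\ne v}\sigma_{uv}^{t_i}\,x^i_{\iota(u)}x^i_{\iota(v)}.$$

This is a quadratic form whose matrix has squared Frobenius norm $\mathcal E$ and bounded operator norm. The Hanson–Wright inequality (Vershynin, 2018) gives

$$\mathbb P\big[|Z(\iota)-\mathbb EZ(\iota)|>C(\sqrt{\mathcal Ey}+y)\big]\le2e^{-y}.$$

Take $y=2|A|\log p$. By the hypothesis on $e(\ell)$, with probability at least $1-2p^{-2}$ all the deviations are at most $\mathcal E/8$. The true placement has mean $\mathcal E$, so the maximizer $\hat\iota$ is then an injection with mean at least $3\mathcal E/4$.

Only pairs mapped to two active nodes contribute to this mean. Let $\mathcal E'$ be the sum of $\gamma_{uv}$ over those pairs. The Cauchy–Schwarz inequality gives $(3\mathcal E/4)^2\le\mathcal E'\mathcal E$. Draw $(u,v)$ with probability $\gamma_{uv}/\mathcal E$ and output $\hat\iota(u)$. This node is active with probability at least $9/16-o(1)$. $\square$

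### Proof of Corollary 3

**Part (i).** The average number of strong edges is of order $J$, as are $k$ and $s$. Apply Proposition 2(a) and (b) and threshold.

**Part (ii).** Here $k=2J\le\sqrt n$. Each pair is matched in at most one phase, so $e(2)\le\kappa^2(n/J+1)\le n\kappa^{5/2}$. Apply Theorem 1.

**Part (iii).** Put $J_0=Jn^{-0.01}$. Replace each node of the rotation template by between $0$ and $30$ copies, so that each of the two sides has between $J_0/2$ and $2J_0$ copies in total. Copies of different nodes inherit their covariance, and copies of the same node are uncorrelated. Let $\mathcal F$ consist of all placements of all such templates. The covariance matrices are block diagonal with blocks of size at most $60$, so **C** and **S** hold with fixed constants.

We have $\log|\mathcal F|\le CJ_0\log p$, and the average number of strong edges is at least $cJ_0^2/J$. By Lemma 11, the expected fraction of errors is at most $Cn^{0.01}\log p/(n\kappa^2)$, which tends to zero.

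For hardness, let $k=2J$ and take $R$ and $m$ as in Section 2.1. Consider an ordinary planted clique instance with $N=Rkm$ vertices and clique size $\lceil Rkn^{-0.01}\rceil\le N^{1/3}$. Divide the vertices into $R$ groups of $k$ parts. The probability that some part contains more than $30$ clique vertices is at most $Rk(2n^{-0.01})^{31}\to0$. By hypergeometric concentration, with probability tending to one each side of each group contains between $J_0/2$ and $2J_0$ clique vertices.

Condition on such a clique. Apply Proposition 5 with $b=30$ and $W^i=\Sigma^{t_i}-I$, where $\Sigma^t$ is the rotation template. After padding, the groups produce independent data sets, each within total variation $o(1)$ of a member of $\mathcal F$. An algorithm that names an active node with probability at least $\eta$ throughout $\mathcal F$ therefore makes the test of Section 2.1 succeed, contrary to the conjecture. $\square$
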